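# How Short Can the Proof of Optimal Cascade Deferral Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-model cascade must decide, input by input, whether a second classifier is worth its cost. Jitkrittum et al. (2023) showed that it is optimal to defer when the gain in the probability of a correct prediction exceeds this cost. We prove their result at full strength with one displayed inequality, whose slack also gives the excess risk and all minimisers. The proof is shorter than theirs. It is, however, a form of the classical pointwise argument, so it matches the simplest known proof and does not improve on it. We then use the inequality to (i) characterise when confidence-based deferral is optimal at every cost, and (ii) correct and sharpen their finite-sample bound by an elementary argument.

## 1 Introduction

Cascades save computation by consulting an expensive classifier on only some inputs. The choice of inputs is often left to the confidence of a cheap classifier. Jitkrittum et al. [5] explained when this fails by identifying the optimal rule, which is their main result (Proposition 3.1). If the two models are correct on $x$ with probabilities $q_1(x)$ and $q_2(x)$, and deferring costs $c$, then one should defer when $q_2(x)-q_1(x)>c$.

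We ask how little is needed to prove this result and the theory built on it. Our contributions are:

(i) We prove the result by observing that any rule earns either $q_1(x)$ or $q_2(x)-c$ at $x$, and so at most the larger of the two (§3.2). The excess risk formula of [5] follows, as does their plug-in bound with its constant halved.

(ii) We give a necessary and sufficient condition for confidence-based deferral to be optimal at every cost (§4.1).

(iii) We prove a finite-sample bound for post-hoc deferral without invoking a uniform convergence theorem (§4.2). It restores a term missing from [5, Lemma 4.2]. For a finite, well-specified class, it improves the rate from $n^{-1/4}$ to $n^{-1/2}$.

We have not found a proof of the main result that is strictly simpler than every known one. In §3.3 we identify the precedents for ours, and explain why there is little room to improve on them.

## 2 Background and Related Work

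Let $(x,y)$ be drawn from an arbitrary distribution $\mathbb P$ on $\mathcal X\times\{1,\dots,L\}$, and put $\eta_{k}(x)\doteq\mathbb P(y=k\mid x)$. All functions on $\mathcal X$ are taken to be measurable. By the definition of conditional probability, any classifier $h$ satisfies $\mathbb P(y=k,\,h(x)=k)=\mathbb E[\eta_k(x)\mathbf 1[h(x)=k]]$. Summing over $k$ gives its accuracy:

$$\mathbb P(y=h(x))=\mathbb E[\eta_{h(x)}(x)].\tag{1}$$

Fix two classifiers $h^{(1)},h^{(2)}$, and write

$$q_i(x)\doteq\eta_{h^{(i)}(x)}(x),\qquad g^*(x)\doteq q_2(x)-q_1(x).$$

A *deferral rule* is a map $r\colon\mathcal X\to\{0,1\}$. The resulting *cascade* is itself a classifier, namely $h_r(x)\doteq h^{(1+r(x))}(x)$. Rules that threshold the first model's confidence descend from Chow's reject rule [3]. Rules that also account for downstream errors are studied in sequential classification [12] and in learning to defer [7, 9].

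## 3 Optimal Deferral from One Inequality

### 3.1 Optimisation Objective

For a cost $c$, the risk in [5] is

$$R(r)\doteq\mathbb P(y\ne h^{(1)}(x),\,r(x)=0)+\mathbb P(y\ne h^{(2)}(x),\,r(x)=1)+c\,\mathbb P(r(x)=1).\tag{2}$$

The first two terms add up to the error of $h_r$. We allow any real $c$.

### 3.2 The Bayes-Optimal Deferral Rule

**Proposition 3.1** ([5, Proposition 3.1]). *The risk (2) is minimised over all deferral rules by*

$$r^*(x)=\mathbf 1\big[\eta_{h^{(2)}(x)}(x)-\eta_{h^{(1)}(x)}(x)>c\big].$$

(Proof in §A.1.) The slack in that proof measures the price of departing from $r^*$.

**Corollary 3.2.** *Every deferral rule $r$ satisfies*

$$R(r)-R(r^*)=\mathbb E\big[\,|g^*(x)-c|\cdot\mathbf 1[r(x)\ne r^*(x)]\,\big].\tag{3}$$

*Hence $r$ is optimal if and only if $r=r^*$ almost surely on $\{g^*\ne c\}$. Moreover, if $r=\mathbf 1[g>c]$ for a scorer $g\colon\mathcal X\to\mathbb R$, then*

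$$R(r)-R(r^*)\le\mathbb E\,|g-g^*|\le\big(\mathbb E[(g-g^*)^2]\big)^{1/2}.\tag{4}$$

The integrand in (3) equals $(r-r^*)(c-g^*)$, so (3) is Corollary 3.2 of [5]. The bound (4) is their Lemma A.2 without its factor of $2$.

### 3.3 Relation to Existing Work

The proof in [5] uses a chain of seven equalities to turn (2) into a constant plus a term linear in $r$, and then inspects a sign. Viewing the cascade as one classifier removes this algebra. Their plug-in bound needs a further add-and-subtract argument, which (3) makes unnecessary.

The underlying idea is not ours. Pointwise comparison, the identity (3) and the bound (4) follow the textbook treatment of the Bayes classifier [4, Theorems 2.1 and 2.2]. For deferral, Mozannar and Sontag [7, Proposition 2] describe the optimal rule pointwise. Okati et al. [9, Theorem 3 and the display before it] write the risk as the same mixture that we use. Jitkrittum et al. themselves minimise pointwise for $K$ models [5, Lemma F.1], and later instances include [8, Lemma 1] and [6, Lemma 2].

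To see why a much simpler proof is unlikely, take $L=2$, $h^{(1)}\equiv1$, $h^{(2)}\equiv2$ and $c=0$. Then $h_r$ ranges over all binary classifiers, and $R(r)$ is its error. Any proof of Proposition 3.1 is therefore also a proof that the binary Bayes classifier is optimal. The proof in §A.1 uses only the two steps of the usual proof of that special case: equation (1), and monotonicity of expectation.

## 4 From the Optimal Rule to Practical Rules

We now apply Corollary 3.2 to the two families of rules compared in [5].

### 4.1 When Exactly Is Confidence Enough?

A *confidence rule* is a rule of the form $\mathbf 1[q_1<t]$ or $\mathbf 1[q_1\le t]$, with $t\in\mathbb R$.

**Lemma 4.1.** *There is an optimal confidence rule for every $c\in\mathbb R$ if and only if $g^*=\varphi(q_1)$ almost surely, for some non-increasing $\varphi\colon[0,1]\to[-1,1]$.*

(Proof in §A.3.) The sufficient condition in [5, Lemma 4.1] is that $q_1$ and $-g^*$ order all inputs identically. This is the case where $g^*$ is everywhere a strictly decreasing function of $q_1$.

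### 4.2 A Finite-Sample Bound for Post-Hoc Rules

Let $z\doteq\mathbf 1[y=h^{(2)}(x)]-\mathbf 1[y=h^{(1)}(x)]$, so that $\mathbb E[z\mid x]=g^*(x)$. Given $n$ independent copies $(x_i,z_i)$, let $\hat g$ minimise $\sum_i(z_i-g(x_i))^2$ over a class $\mathcal G$, and set $\hat r\doteq\mathbf 1[\hat g>c]$. Write $\mathcal N(\mathcal G,\epsilon)$ for the least number of closed sup-norm balls of radius $\epsilon$ that cover $\mathcal G$.

**Lemma 4.2.** *Suppose that $(z-g(x))^2\le B$ for all $g\in\mathcal G$, $x\in\mathcal X$ and $z\in\{-1,0,1\}$, and let $M\doteq\max\{B,4\}$. Fix $\tilde g\in\mathcal G$, $\delta\in(0,1)$, and $\epsilon\ge0$ with $N\doteq\mathcal N(\mathcal G,\epsilon)<\infty$. With probability at least $1-\delta$, simultaneously for all $c$,*

$$R(\hat r)-R(r^*)\le\Bigg(\underbrace{3\,\mathbb E[(\tilde g-g^*)^2]}_{\text{approximation}}+\underbrace{6\sqrt M\,\epsilon+\frac{32M}{n}\log\frac{N+1}{\delta}}_{\text{estimation}}\Bigg)^{1/2}.$$

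(Proof in §A.4.) If $\mathcal G$ is finite and contains $g^*$, then taking $\epsilon=0$ and $\tilde g=g^*$ gives the rate $n^{-1/2}$. The corresponding rate in [5, Lemma 4.2] is $n^{-1/4}$.

**The term in $\epsilon$ is needed.** The statement in [5] takes an infimum over $\epsilon$ with no such term. This appears to be a transcription slip, as the term is present in the uniform convergence bound used in their proof. We show in §A.5 that the statement fails without it.

### 4.3 Relation to Existing Work

Charalampakos et al. [2, Appendix G] also ask when a confidence score suffices for deferral, in the setting of language models. The mechanism behind Lemma 4.2 is that the second moment of the excess squared loss is controlled by its mean. This is standard in least squares, and we take it from Barron [1]. Regression bounds have likewise been converted into regret bounds for treatment rules [10] and for model routers [11].

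## 5 Conclusion and Future Work

One inequality yields the optimal deferral rule, its excess risk and a plug-in bound. From these, the optimality of confidence-based and post-hoc rules can be analysed in a few lines each. It would be useful to have an equally short finite-sample analysis for longer cascades, where each decision can use only the outputs of the models already run.

# Appendix

## A Proofs

### A.1 Proof of Proposition 3.1

Applying (1) to the classifier $h_r$ gives

$$1-R(r)=\mathbb E\big[(1-r)\,q_1+r\,(q_2-c)\big]\le\mathbb E\big[\max\{q_1,\;q_2-c\}\big].\tag{5}$$

Equality holds for $r^*$, which selects the larger term at every $x$. ∎

### A.2 Proof of Corollary 3.2

The two integrands in (5) agree where $r=r^*$. Elsewhere $r$ selects the smaller term, so they differ by $|q_2-c-q_1|=|g^*-c|$. This proves (3), and with it the description of the minimisers.

If $\mathbf 1[g(x)>c]\ne\mathbf 1[g^*(x)>c]$, then $c$ lies between $g(x)$ and $g^*(x)$, so $|g^*(x)-c|\le|g^*(x)-g(x)|$. Now (3) and the Cauchy–Schwarz inequality give (4). ∎

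### A.3 Proof of Lemma 4.1

The confidence rules are exactly the rules $\mathbf 1[q_1\in I]$ with $I$ a downward-closed subset of $[0,1]$. If $\varphi$ exists, then $I=\{s:\varphi(s)>c\}$ is such a set, and $r^*=\mathbf 1[q_1\in I]$ almost surely.

For the converse, note that the law of $g^*$ has at most countably many atoms. Choose a countable dense set $C\subset(-1,1)$ that avoids them. For each $c\in C$, let $\mathbf 1[q_1\in I_c]$ be an optimal confidence rule. By Corollary 3.2, outside a single null set,

$$q_1(x)\in I_c\iff g^*(x)>c\qquad\text{for all }c\in C.$$

Define $\varphi(s)\doteq\sup\big(\{-1\}\cup\{c\in C:s\in I_c\}\big)$. This function is non-increasing because each $I_c$ is downward closed. Outside the null set,

$$\varphi(q_1(x))=\sup\big(\{-1\}\cup\{c\in C:c<g^*(x)\}\big)=g^*(x).\qquad∎$$

### A.4 Proof of Lemma 4.2

The hypothesis says that $|g|\le\sqrt B-1$ for every $g\in\mathcal G$. Let $\mathcal F$ be the set of centres of an $\epsilon$-cover of size $N$. Clipping the centres to the same range preserves the cover, so we assume this has been done. For $g\in\mathcal G\cup\mathcal F$, put

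$$D_g\doteq(z-g)^2-(z-g^*)^2=(g^*-g)(2z-g-g^*),\qquad \mathcal E(g)\doteq\mathbb E[(g-g^*)^2],$$

and let $\bar D_g$ be the sample mean of $D_g$. Both $|z-g|$ and $|z-g^*|$ are at most $\sqrt M$, and $\mathbb E[z\mid x]=g^*$. Hence, for $f,g\in\mathcal G\cup\mathcal F$,

$$|D_g|\le M,\qquad \mathbb E D_g=\mathcal E(g),\qquad \mathbb E D_g^2\le4M\mathcal E(g),\qquad |D_g-D_f|\le2\sqrt M\,\|g-f\|_\infty.\tag{6}$$

Take $\lambda\doteq1/(8M)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E\,e^{\pm\lambda D_g}\le1+\lambda\big(\tfrac12\pm1\big)\mathcal E(g)\le\exp\Big(\lambda\big(\tfrac12\pm1\big)\mathcal E(g)\Big).$$

By independence and Markov's inequality, for either sign and any $t>0$,

$$\mathbb P\Big(\pm\bar D_g>\big(\tfrac12\pm1\big)\mathcal E(g)+t\Big)\le e^{-n\lambda t}.$$

Set $t\doteq\frac{8M}{n}\log\frac{N+1}{\delta}$. Use the minus sign for each $f\in\mathcal F$ and the plus sign for $\tilde g$. By a union bound, with probability at least $1-\delta$,

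$$\mathcal E(f)\le2\bar D_f+2t\ \text{ for all }f\in\mathcal F,\qquad \bar D_{\tilde g}\le\tfrac32\mathcal E(\tilde g)+t.$$

On this event, choose $f\in\mathcal F$ within $\epsilon$ of $\hat g$, and let $\gamma\doteq2\sqrt M\epsilon$. We use the last bound in (6) twice, and then $\bar D_{\hat g}\le\bar D_{\tilde g}$:

$$\mathcal E(\hat g)\le \mathcal E(f)+\gamma\le2\bar D_f+2t+\gamma\le2\bar D_{\hat g}+2t+3\gamma\le3\mathcal E(\tilde g)+4t+3\gamma.$$

The event does not depend on $c$, so (4) completes the proof. ∎

### A.5 The Term in $\epsilon$ Cannot Be Dropped

Let $x$ be uniform on $[0,1]$, and let $y\in\{1,2\}$ be independent of $x$ with $\mathbb P(y=2)=3/4$. Take $h^{(1)}\equiv1$, $h^{(2)}\equiv2$ and $c=1/4$. Then $z\in\{-1,1\}$, $g^*\equiv1/2$ and $r^*\equiv1$.

Let $\mathcal G$ consist of $g^*$ and the functions $2\cdot\mathbf 1[x\in F]-1$ for finite $F\subset[0,1]$. We may take $B=4$. The approximation error is zero, and $\log\mathcal N(\mathcal G,2)=0$. For fixed $\delta$, the bound printed in [5, Lemma 4.2] therefore tends to zero as $n\to\infty$.

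However, the $x_i$ are almost surely distinct, so $F=\{x_i:z_i=1\}$ attains zero empirical loss, whereas $g^*$ does not. Every empirical minimiser thus equals $-1$ outside a finite set. By (3), the excess risk of $\hat r$ is $1/4$ for every $n$.

## B Limitations

Our proof of Proposition 3.1 shortens the one in [5], but introduces no new method. Lemma 4.1 concerns the true correctness probability $q_1$, which a softmax score may estimate poorly. Lemma 4.2 adapts a known least-squares argument, and its constants are not optimised.
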